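# Longer defense cycles can learn faster: tight regret bounds for guard pages against Heartbleed-like attacks with near-uniform lengths

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Chen, Zhu and Liu counter Heartbleed-like attacks by re-randomizing the heap once per defense cycle and choosing guard pages with a bandit algorithm. We determine how small the regret of such a defense can be when over-read lengths are IID and within a constant factor of uniform on $\Lambda$ chunks. We neglect the ends of the heap, take $\Lambda$ above a constant, and fix a guard price at which guards are worth deploying. For $N$ cycles of $m$ requests, exact fault counts delayed by at most $\mathcal T\le N$ cycles, and $\Lambda\ge m^{3/4}$, the minimax regret is $\Theta(m\ln(eN)+m^{1/4}\sqrt N+m\mathcal T)$. Guarantees based only on mean utilities and their range cannot be below order $m\sqrt N$. Re-randomizing after every request forces regret $\Omega(\sqrt{mN})$. For $Q\le\Lambda^3$ requests with exact and immediate reports, the minimax regret is $\Theta(Q^{1/2})$ with cycles of one request, $\Theta(Q^{2/5}\ln^{1/5}Q)$ with the best fixed cycle length, and $\Theta(Q^{1/3})$ with variable lengths. We also find the exact order of the regret under count errors of size $1\le\epsilon\le m$ when $N\ge m^3$.**

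***Index Terms*—Adaptive Defense, Guard Pages, Regret Lower Bounds, Binomial Mixtures**

## I. Introduction

A guard page turns an out-of-bounds read into a segmentation fault. Guarding every buffer is expensive, so systems such as HeapTherapy [2] and FreeGuard [3] guard only a random part of the heap. The right number of guards depends on how far the attacker reads, which is unknown during a zero-day attack.

Hu, Chen, Zhu and Liu [1] proposed to learn the layout. Their allocator scatters the buffers uniformly at the start of each defense cycle. Their algorithm, UCB-Z, scores a layout by its number of faults minus the cost of its guards. They bound its regret under delayed and erroneous reports, and they appeal to the Lai–Robbins theorem [4] to argue that the bound cannot be improved. That argument concerns the growth in the number $N$ of cycles for a fixed attack and unrelated actions. It does not address the number $m$ of requests in a cycle. This is a central design parameter: in [1], lengthening the cycle from 5 to 60 seconds lowers the runtime overhead from 27.4% to 5.0%.

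Two lines of theory bear on the problem. The first studies structured bandits. Graves and Lai [5] characterize the asymptotic regret on a fixed instance. For one-dimensional convex problems the worst-case regret is $\sqrt N$ up to logarithms [6], [7], and the final optimization error has recently been treated sharply [8]. Order $\sqrt N$ remains necessary under smoothness and strong convexity [9]. Fault counts have a range of $m$, so this line of work points to regret $m\sqrt N$. The second line studies coins with random biases, each tossed several times. It covers estimation of the bias distribution [10]–[12], finding or counting heavy coins [13], [14], and the choice of the number of tosses [15], [16]. To our knowledge, neither line gives the dependence of guard page regret on $m$.

At first sight long cycles waste information. All $m$ requests of a cycle start from the same random address, so they give one sample of the allocation instead of $m$. Does a defender who re-randomizes less often have to learn more slowly?

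We show that the opposite can hold. Because the requests share an address, the fraction of them that fault reveals roughly how far the vulnerable buffer is from the next guard. Whether the guards should move apart depends on the fault probability at the largest such distance. The defender can isolate this quantity by concentrating on the cycles with the lowest counts, a fraction of about $m^{-1/2}$ of all cycles. Averaging the counts discards this information, and so does re-randomizing between requests.

**Contribution.** We work in the large-heap model of Section II, against IID attacks with near-uniform lengths. Our lower bounds hold for every defense algorithm, including those that use uneven layouts.

- With exact counts and $\Lambda\ge m^{3/4}$, the minimax regret is $\Theta(m\ln(eN)+m^{1/4}\sqrt N+m\mathcal T)$. An explicit algorithm attains it. For long horizons this is a factor $m^{3/4}$ below any worst-case guarantee that, like the one in [1], uses only mean utilities and their range.
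- With count errors $1\le\epsilon\le m$ and $N\ge m^3$, the minimax regret is $\Theta\big(m\mathcal T+N\epsilon\,[(m\ln(eN))^{-1/2}+1/\Lambda+\epsilon/m]\big)$.
- For $Q\le\Lambda^3$ requests and exact, immediate reports, choosing the cycle lengths lowers the minimax regret from $\Theta(Q^{1/2})$ to $\Theta(Q^{1/3})$, and no further.

Several ingredients are classical. The optimal spacing of guards obeys Charnov's marginal value rule [17]. Our search is a stochastic approximation with finite differences [18]. Our estimator is related to endpoint estimation from noisy data [19], in particular through high moments [20]. The lower bounds use Le Cam's two-point method [21], and the cube root is the one familiar from current status data [22].

Section II states the model. Section III gives the algorithm and the theorems, Section IV compares them with other designs, and Section V concludes. The main proofs are in Appendix A.

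## II. Background and Problem Statement

### A. Heartbleed-like Attacks

A Heartbleed-like request reads contiguously past the end of a vulnerable buffer. In the server of [1] the heap is a sequence of equal chunks, and each chunk is followed by a page that may be made a guard. We measure the length $\ell$ of an over-read by the number of these candidate pages that it would reach. Table I lists the notation.

| Notation | Meaning |
|---|---|
| $N$, $m$, $L$ | number of cycles, requests per cycle, $\ln(eN)$ |
| $\Lambda$, $f_j$, $S_j$ | largest length, $\Pr\{\ell=j\}$, $\Pr\{\ell\ge j\}$ |
| $\lambda$, $\kappa$ | guard price, regularity constant |
| $X$, $p_j$ | distance to the next guard, $\Pr\{X=j\}$ |
| $Y$, $Y'$ | true and reported fault counts |
| $\epsilon$, $\mathcal T$ | error bound, delay bound |
| $h(d)$, $\Delta(d)$ | mean utility and sub-optimality per request |

TABLE I. NOTATION.

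We fix $\lambda\in(0,1/2)$ and $\kappa>1$. Constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp,O,\Omega,\Theta$, depend only on $\lambda$ and $\kappa$. Throughout, $\Lambda\ge\Lambda_0$ for a sufficiently large constant $\Lambda_0$.

### B. Problem Statement

*1) Attack Model:* The attacker sends $m$ requests per cycle. All lengths are IID on $\{1,\dots,\Lambda\}$. The attack is *regular* if
$$\frac1{\kappa\Lambda}\le f_j\le\frac\kappa\Lambda\quad(1\le j\le\Lambda),\qquad \mathbb E\ell\ge\lambda\Lambda .$$
The second condition says that guards are worth their price. Uniform lengths, as in the randomized attacks of [1], are regular. A fixed length is not. Regularity gives
$$\frac{j-i}{\kappa\Lambda}\le S_i-S_j\le\frac{\kappa(j-i)}\Lambda\qquad(1\le i\le j\le\Lambda+1).\tag{1}$$

*2) Server:* At the start of each cycle the vulnerable buffer moves to a fresh, uniformly random chunk, and it stays there for the whole cycle. The defender does not observe the chunk. We treat the heap as large and neglect its ends.

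*3) Defense Action:* A layout $d$ is any periodic pattern of guards, and the buffer is uniform over one period. If the gaps between successive guards in a period are $g_1,g_2,\dots$ chunks, the distance $X$ to the next guard has the law
$$p_j=\frac{\#\{i:g_i\ge j\}}{\sum_i g_i}.$$
Thus $p_j$ is nonincreasing, $p_j\le1/j$, and $p_1$ is the density of guards. "Gap $g$" means the layout whose gaps all equal $g$. Every nonempty layout acts as a mixture of these, with weights proportional to the $g_i$. The empty layout, with all $p_j=0$ and no faults, is also allowed.

*4) Utility:* A request faults when $\ell\ge X$. Given $X$, the count $Y$ is therefore $\mathrm{Bin}(m,S_X)$. As in [1], utility is faults minus a weighted guard cost, which we write as $Y-m\lambda\Lambda p_1$. Keeping $\lambda$ fixed as $m$ varies means that a guard costs in proportion to the time for which it is deployed. The mean utility per request is
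$$h(d)=\sum_jp_jS_j-\lambda\Lambda p_1,\qquad h(g)=\frac1g\Big(\sum_{j\le g}S_j-\lambda\Lambda\Big).$$
The defender receives a report $Y'_t$ with $|Y'_t-Y_t|\le\epsilon$ before cycle $t+\mathcal T+1$. The error and the delay may depend on everything up to and including cycle $t$. We assume $0\le\epsilon\le m$ and $0\le\mathcal T\le N$.

*5) Problem Formulation:* Let $h^*=\max_dh(d)$ and $\Delta(d)=h^*-h(d)$. The regret of a possibly randomized defense is
$$R=m\sum_{t=1}^N\mathbb E\,\Delta(d_t).$$
This is its excess damage over the best layout. We measure it in true utilities, whereas [1] measures damage in reported utilities. The defender knows $N,m,\Lambda,\lambda,\kappa,\epsilon,\mathcal T$. The minimax regret $R^*(m,N)$ is the infimum over defenses of the supremum of $R$ over regular attacks, errors and delays.

## III. Defense Design

### A. Edge Algorithm

Define
$$G(g)=\frac g\Lambda\big(h(g)-S_g\big)=\frac1\Lambda\sum_{j<g}jf_j-\lambda .$$
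From $gh(g)-(g-1)h(g-1)=S_g$ we obtain
$$h(g)-h(g-1)=-\frac{\Lambda\,G(g)}{g(g-1)}.\tag{2}$$
The best gap therefore lies where the nondecreasing function $G$ changes sign. An average of counts estimates $h(g)$. The harder quantity is $S_g$, the smallest value that $S_X$ can take under gap $g$. We estimate it with weights that decay exponentially in the count.

The algorithm has one parameter $w_0$, with $\max\{1/\Lambda,1/m,\epsilon/m\}\le w_0\le1$. It uses the following quantities.

- $V=\exp\big(1/(mw_0^2)\big)$, $\;q=1-\lambda/\kappa^2$, and $c_0=e^{-\kappa}/(9\kappa)$.
- $w(n)=\max\{w_0,n^{-1/2}\}$ is the width of the window of low fault rates.
- $\sigma(n)^2=V\big(1/n+w_0^{3/2}/\sqrt n\big)+\epsilon w_0/m$, and $\nu^2=V(1+w_0^3\Lambda^2)$.

**Procedure Probe$(g,n,r)$**

1. Put $w=w(n)$, $\theta=1/(mw)$ and $B(s)=\big(1-(1-e^{-\theta})s\big)^m$.
2. Deploy gap $g$ for $n$ cycles and gap $g-r$ for $n$ cycles. Deploy gap $g$ for $\mathcal T$ more cycles, so that the first $2n$ reports arrive.
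3. For $g'\in\{g,g-r\}$, let $\hat A_{g'}$ be $g'$ times the average of $e^{-\theta Y'}$ over the $n$ reports for $g'$. Let $\bar Y'$ be the average of the $n$ reports for $g$.
4. Put $\hat B=\max\{(\hat A_g-\hat A_{g-r})/r,\;c_0\hat A_g/(\Lambda w)\}$. Let $\hat S$ be $B^{-1}$ of the point of $[B(1),1]$ nearest to $\hat B$.
5. Return $\hat G=(g/\Lambda)(\bar Y'/m-\hat S)-\lambda$.

**Algorithm 1: Edge** (stopped after cycle $N$)

*Stage 1.* Put $x_0=1$. For $i=0,1,\dots$:

1. Put $n_i=\lceil(\mathcal T+1)q^{-i}\rceil$, $\sigma_i=\sigma(n_i)$ and $g_i=\lceil\Lambda x_i\rceil$.
2. If $q^i+\sigma_i\le1/\Lambda$, put $I=i$ and go to Stage 2.
3. Put $r_i=\lceil(\lambda\Lambda/4)\min\{\sigma_i,w(n_i)\}\rceil$ and $\hat G=\text{Probe}(g_i,n_i,r_i)$.
4. Let $x_{i+1}$ be the point of $[\lambda,1]$ nearest to $x_i-\hat G/\kappa$.

*Stage 2.* To *test* $g$, call Probe$(g,n,1)$ for $n=n_I,2n_I,4n_I,\dots$ until $|\hat G|>\nu\sqrt N/n$. The verdict is the sign of $\hat G$. The endpoints $\lceil\lambda\Lambda\rceil$ and $\Lambda+1$ receive the verdicts $-$ and $+$, respectively, without any call.

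1. Test $g_I$. After verdict $-$ at $g$, test $g+1$. After verdict $+$ at $g$, test $g-1$.
2. As soon as some $g$ has verdict $-$ and $g+1$ has verdict $+$, deploy gap $g$ in all remaining cycles.

Stage 1 locates the best gap to within a few chunks. Stage 2 decides among the neighboring gaps.

### B. Mathematical Analysis

**Theorem 1.** *Against every regular attack, Edge has regret*
$$R\lesssim m\mathcal T+mV\Big(L+\big(w_0^{3/2}+1/\Lambda\big)\sqrt N\Big)+N\epsilon w_0 .$$

**Theorem 2.** *The minimax regret over regular attacks satisfies the following bounds.*

*(a) $R^*\gtrsim m^{1/4}\sqrt N+m(\mathcal T+1)$.*

*(b) If $\epsilon\ge1$, then $R^*\gtrsim N\epsilon\big(1/\sqrt{mL}+1/\Lambda+\epsilon/m\big)$. This holds even if every error is a nonnegative integer, that is, a number of spurious faults.*

*(c) If $\Lambda\ge m^{3/4}$, then $R^*\gtrsim mL$.*

Both theorems are proved in Appendix A. They match in the following two regimes.

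**Corollary 1.** *(a) If $\epsilon=0$ and $\Lambda\ge m^{3/4}$, then*
$$R^*\asymp m\ln(eN)+m^{1/4}\sqrt N+m\mathcal T .$$
*(b) If $1\le\epsilon\le m$ and $N\ge m^3$, then*
$$R^*\asymp N\epsilon\Big(\frac1{\sqrt{m\ln(eN)}}+\frac1\Lambda+\frac\epsilon m\Big)+m\mathcal T .$$

*Proof.* Theorem 2 gives the lower bounds. For (a), apply Theorem 1 with $w_0=m^{-1/2}$, so that $V=e$. For (b), take $w_0=\min\{1,\max\{\epsilon/m,1/\Lambda,3/\sqrt{mL}\}\}$. Then $V\lesssim N^{1/9}$ and $mV\lesssim N^{4/9}$. Hence $mVL\lesssim N/m\le Nw_0$ and $mV(w_0^{3/2}+1/\Lambda)\sqrt N\lesssim Nw_0$. The term $N\epsilon w_0$ absorbs both. □

### C. Server Modification

Now fix the total number $Q$ of requests and let the server choose when to re-randomize. A server with *fixed* cycles chooses $m\le Q$ and runs $\lceil Q/m\rceil$ cycles. A server with *variable* cycles chooses a length $m_t$ together with $d_t$ before cycle $t$, subject to $\sum_tm_t=Q$. Its regret is $\mathbb E\sum_tm_t\Delta(d_t)$.

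**Theorem 3.** *Let $\epsilon=\mathcal T=0$ and $2\le Q\le\Lambda^3$, and consider regular attacks.*

*(a) The best fixed cycle length gives minimax regret $\Theta(Q^{2/5}(\ln Q)^{1/5})$. This order is attained at $m\asymp Q^{2/5}(\ln Q)^{-4/5}$.*

*(b) With variable cycles the minimax regret is $\Theta(Q^{1/3})$. The lower bound holds even if the defender is told $X$ and the outcome of each request after every cycle.*

## IV. Comparison

The next result separates the two sources of the rate $m^{1/4}\sqrt N$: the requests of a cycle share an address, and their lengths are independent.

**Corollary 2.** *Let $\epsilon=\mathcal T=0$, and let the length distribution range over the regular ones.*

*(a) If the server draws a fresh allocation for every request, the minimax regret is $\Omega(\sqrt{mN})$.*

*(b) If the server is unchanged, but the attacker draws one length per cycle and uses it for all $m$ requests, the minimax regret is $\Theta(m\sqrt N)$.*

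*Proof.* Corollary 1 gives $R^*(1,n)\asymp\sqrt n$. A defense in (a) is also a defense for $mN$ cycles of one request, with the same regret. In (b), $Y/m$ is the count of a one-request cycle, so the minimax regret equals $mR^*(1,N)$. □

| Allocation | Lengths within a cycle | Minimax regret |
|---|---|---|
| once per cycle | all equal | $\Theta(m\sqrt N)$ |
| once per request | independent | $\Omega(m^{1/2}\sqrt N)$ |
| once per cycle | independent | $\Theta(mL+m^{1/4}\sqrt N)$ |

TABLE II. REGULAR LENGTHS, $\epsilon=\mathcal T=0$, $\Lambda\ge m^{3/4}$.

**Comparison with UCB-Z.** The attacks in the first row belong to the class considered in [1]. They have the same mean utilities and the same utility range as those in the third row. The guarantee for UCB-Z depends on an attack only through these quantities. Any guarantee of that form that is valid on the whole class of [1] is therefore $\Omega(m\sqrt N)$ on some regular attack.

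**Comparison with faster re-randomization.** When $1\ll m\ll N/L^2$, the third row is of smaller order than the second. In this range, re-randomizing after every request increases the minimax regret even if it costs no time.

**Discussion.** These are statements about orders of growth. The prototype in [1] has $m=10$ and over-reads spanning only a few chunks, and our results make no numerical prediction for it.

## V. Conclusion

Against regular attacks on a large heap, keeping the allocation fixed during a cycle makes the fault count more informative than its mean suggests. Corollary 1 and Theorem 3 determine the resulting gain up to constant factors in their stated regimes. We have not determined the exact order when $\epsilon=0$ and $\Lambda<m^{3/4}$, or when there are errors outside the range of Corollary 1(b). Our upper bounds do not cover irregular length distributions.

## Appendix A

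We first state three lemmas. They describe the optimal layout, the accuracy of Probe, and a family of attacks that are hard to tell apart. We write $\|Z\|_4=(\mathbb EZ^4)^{1/4}$ and $b(y;s)=\binom mys^y(1-s)^{m-y}$.

**Lemma 1.** *For a regular attack, let $g^*$ be the largest $g$ with $G(g)<0$. Then $\lambda\Lambda\le g^*\le\Lambda$ and $h^*=h(g^*)\ge h(\Lambda)\ge0$. The function $h(g)$ is nondecreasing up to $g^*$ and nonincreasing afterwards. Put $J=|g-g^*|+1$.*

*(a) If $\lambda\Lambda/2\le g\le\Lambda$, then $|G(g)|\le\kappa J/\Lambda$ and $\max\{\Delta(g-1),\Delta(g)\}\lesssim J|G(g)|/\Lambda$.*

*(b) If $\lambda\Lambda\le g\le\Lambda$, then $\lambda/(\kappa\Lambda)\le G(g+1)-G(g)\le\kappa/\Lambda$. If also $J\ge3$, then $|G(g)|\gtrsim J/\Lambda$ and $\Delta(g)\gtrsim J^2/\Lambda^2$.*

**Lemma 2.** *Let the attack be regular, $\lambda\Lambda\le g\le\Lambda$, $w=w(n)$ and $1\le r\le\lceil\lambda\Lambda w/4\rceil$. Conditionally on the past, and whatever the errors, Probe$(g,n,r)$ satisfies*
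$$|\hat G-G(g)|\le C\Big(\frac{r-1}\Lambda+\frac{\epsilon w\Lambda}{mr}\Big)+\xi,\qquad\xi\ge0,\quad\|\xi\|_4^2\lesssim\frac Vn\Big(1+\frac{w^3\Lambda^2}{r^2}\Big).$$

**Lemma 3.** *There is a constant $a_0>0$ such that, for each $a\in(0,a_0]$, there are regular attacks $S^z_j=S^0_j+za\phi_j$, $z\in[-1,1]$, with the following properties. We have $0\le\phi_j\le1$, and $k=\sum_j\phi_j$ satisfies $k/\Lambda\asymp a+1/\Lambda$. Put $v=ak/\Lambda$.*

*(a) If $\phi_j>0$, then $c\le S_j^z\le1-c$, and $p_j\lesssim1/\Lambda$ for every layout.*

*(b) Every layout satisfies $\Delta_{1}(d)+\Delta_{-1}(d)\gtrsim v$, where the subscript is $z$.*

*(c) If $\phi_j>0$, then under every layout the law $P_z$ of $Y$ satisfies*
$$p_j\,b(y;S^z_j)\lesssim\frac{\sqrt m+|y-mS_j^z|}{\Lambda}\,P_z(y)\qquad(0\le y\le m).$$

Part (c) is the source of the exponent $1/4$. No layout can make distance $j$ likely without making the slightly shorter distances at least as likely, and their counts mask those from distance $j$.

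### A. Proof of Lemma 1

*Proof.* We have $G(1)=-\lambda$ and $G(\Lambda+1)=\mathbb E\ell/\Lambda-\lambda\ge0$. The increments are $G(g+1)-G(g)=gf_g/\Lambda\in[0,\kappa/\Lambda]$, and they are at least $\lambda/(\kappa\Lambda)$ for $\lambda\Lambda\le g\le\Lambda$. So $g^*\le\Lambda$. From $G(g^*+1)\ge0$ we get $\lambda\Lambda\le\sum_{j\le g^*}jf_j\le g^*$.

Equation (2) gives the monotonicity of $h$. Nonempty layouts are mixtures of single gaps, and the empty layout has utility $0\le h(\Lambda)$. Hence $h^*=h(g^*)$.

The bounds on $|G(g)|$ follow from the increments and from $G(g^*)<0\le G(g^*+1)$. For the upper bound on $\Delta$, sum (2) from $g-1$ or $g$ to $g^*$. There are at most $J$ terms, and each is $O(|G(g)|/\Lambda)$ because $G$ is monotone. For the lower bound, the same sum gives $\Delta(g)\gtrsim\sum_{i=0}^{J-2}i/\Lambda^2$. □

### B. Proof of Lemma 2

*Proof.* The choice of $w$ ensures $\theta\le1$, $\theta\epsilon\le1$, $\Lambda w\ge1$ and $nw^2\ge1$. Also $r\lesssim\Lambda w$ and $g-r\ge\lambda\Lambda/2$.

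*Means.* We have $\mathbb E[e^{-\theta Y}\mid X=j]=B(S_j)$. Since $1-e^{-\theta}\ge\theta/2$ and $e^\theta-1\le2\theta$,
$$\frac1{2w}\le-(\ln B)'(s)\le\frac2w\qquad(0\le s\le1).\tag{3}$$
Put $B_g=B(S_g)$ and $A_{g'}=\sum_{j\le g'}B(S_j)$. By (1) and (3), for $0\le i<g$,
$$e^{-2\kappa i/(\Lambda w)}\le B(S_{g-i})/B_g\le e^{-i/(2\kappa\Lambda w)}.\tag{4}$$
Sum the upper bound over all $i$, and the lower bound over $i\le\lambda\Lambda w/4$. This gives
$$c\Lambda wB_g\le A_g\le3\kappa\Lambda wB_g.\tag{5}$$
Let $\bar B=(A_g-A_{g-r})/r$. By (4), $\bar B\ge e^{-\kappa}B_g$. Moreover $\bar B=B(\bar s)$ for some $\bar s\in[S_g,S_{g-r+1}]$, so $|\bar s-S_g|\le\kappa(r-1)/\Lambda$.

*Fluctuations.* Let $W=e^{-\theta Y}$ and $\alpha\in\{2,4\}$. Hoeffding's lemma and Jensen's inequality give
$$\mathbb E[W^\alpha\mid X=j]\le e^{-\alpha\theta mS_j+\alpha^2\theta^2m/8}\le B(S_j)^\alpha V^{\alpha^2/8}.$$
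By (4), under either gap, $\mathbb EW^2\lesssim wV^{1/2}B_g^2$ and $\mathbb EW^4\lesssim wV^2B_g^4$.

Let $A^\circ_{g'}$ be $\hat A_{g'}$ computed from the true counts, so that $\mathbb EA^\circ_{g'}=A_{g'}$. Put
$$Z=\frac{|A^\circ_g-A_g|+|A^\circ_{g-r}-A_{g-r}|}{rB_g}.$$
The fourth central moment of an average of $n$ independent copies of $W$ is $O\big((\mathbb EW^2)^2/n^2+\mathbb EW^4/n^3\big)$. Since $nw\ge1$,
$$\|Z\|_4^2\lesssim\frac{Vw\Lambda^2}{nr^2}.\tag{6}$$
For nonnegative $W$, such an average is below $\mathbb EW/2$ with probability at most $\exp\big(-n(\mathbb EW)^2/(8\mathbb EW^2)\big)$ [23]. By (5), the event $\mathcal E=\{A_g^\circ\ge A_g/2\}$ therefore satisfies
$$\Pr(\mathcal E^c)\le e^{-cnw/\sqrt V}\lesssim\frac{V^2}{(nw)^4}\le\frac{V^2}{n^2}.\tag{7}$$

*Errors.* An error multiplies a weight by a factor in $[e^{-\theta\epsilon},e^{\theta\epsilon}]$. Thus $|\hat A_{g'}-A^\circ_{g'}|\le2\theta\epsilon A^\circ_{g'}$ and $A^\circ_{g'}/3\le\hat A_{g'}\le3A^\circ_{g'}$. By (5), the first entry in the definition of $\hat B$ differs from $\bar B$ by at most $B_g\big(3Z+C\epsilon\Lambda/(mr)\big)$. By the choice of $c_0$, the second entry is at most $\bar B+CZB_g$. Hence
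$$|\hat B-\bar B|\lesssim B_g\Big(Z+\frac{\epsilon\Lambda}{mr}\Big).$$
On $\mathcal E$ the second entry is at least $cB_g$, so $|\ln\hat B-\ln\bar B|\lesssim Z+\epsilon\Lambda/(mr)$. By (3), $|\hat S-\bar s|\le2w|\ln\hat B-\ln\bar B|$. Off $\mathcal E$ we use $|\hat S-\bar s|\le1$. Therefore
$$|\hat S-S_g|\lesssim\frac{r-1}\Lambda+\frac{\epsilon w\Lambda}{mr}+wZ+\mathbf 1_{\mathcal E^c}.$$

Finally, $G(g)=(g/\Lambda)(\mathbb EY/m-S_g)-\lambda$ under gap $g$. The difference between $\bar Y'/m$ and $\mathbb EY/m$ consists of an error of at most $\epsilon/m\lesssim\epsilon w\Lambda/(mr)$ and a sampling term of $L^4$ norm $O(n^{-1/2})$. Now (6) and (7) complete the proof. □

### C. Proof of Theorem 1

*Proof.* Write the claimed bound as $m\mathcal R$.

**Stage 1.** We first show that
$$\|\hat G-G(g_i)\|_4\lesssim\sigma_i.\tag{8}$$
Drop the index $i$. We have $w^{3/2}/\sqrt n\le w_0^{3/2}/\sqrt n+1/n$. Since $\epsilon/m\le w_0$, we also have $\epsilon w/m\le2\epsilon w_0/m+1/n$. So $Vw^{3/2}/\sqrt n\lesssim\sigma^2$ and $\epsilon w/m\lesssim\sigma^2$. In addition, $(r-1)/\Lambda\le\sigma$ and $V/n\le\sigma^2$. Two terms of Lemma 2 remain.

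- If $\sigma\le w$, then $r\gtrsim\Lambda\sigma$. Thus $\epsilon w\Lambda/(mr)\lesssim\sigma$ and $Vw^3\Lambda^2/(nr^2)\lesssim\sigma^2$.
- If $\sigma>w$, then $r\gtrsim\Lambda w$. Thus $\epsilon w\Lambda/(mr)\lesssim\epsilon/m\le\sigma$ and $Vw^3\Lambda^2/(nr^2)\lesssim V/n\le\sigma^2$.

This proves (8).

Put $x^*=g^*/\Lambda\in[\lambda,1]$. By Lemma 1, $|G(g^*)|\le\kappa/\Lambda$, and $G(g_i)-G(g^*)$ is $(g_i-g^*)/\Lambda$ times a number in $[\lambda/\kappa,\kappa]$. Hence
$$|x_{i+1}-x^*|\le q|x_i-x^*|+|\hat G-G(g_i)|+2/\Lambda.\tag{9}$$
The function $n\sigma(n)^2$ is nondecreasing, so $\sigma_j\lesssim q^{-(i-j)/2}\sigma_i$ for $j\le i$. Iterating (9) in $L^4$ gives
$$\|x_i-x^*\|_4\lesssim q^i+\sigma_i+1/\Lambda.\tag{10}$$

During Stage 1 we have $1/\Lambda<q^i+\sigma_i$. By Lemma 1(a), each cycle of iteration $i$ thus has expected regret $O(m(q^{2i}+\sigma_i^2))$. The iteration lasts at most $3n_i$ cycles. Only $O(L)$ iterations begin within the horizon, and each has $n_i\lesssim N$. Over these iterations, $\sum_in_iq^{2i}\lesssim\mathcal T+1$ and $\sum_i\sqrt{n_i}\lesssim\sqrt N$. The part $\epsilon w_0/m$ of $\sigma_i^2$ is paid in at most $N$ cycles. So Stage 1 costs $O(m\mathcal R)$.

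**Stage 2.** Suppose that this stage begins within the horizon. The index $I\ge1$ is deterministic, and $N\ge n_{I-1}\gtrsim n_I$. From $\sigma_I\le1/\Lambda$ we obtain
$$n_I\ge\Lambda^2,\qquad\sqrt N\gtrsim\nu\Lambda,\qquad\epsilon w_0/m\le\Lambda^{-2}.\tag{11}$$
Since iteration $I-1$ did not leave Stage 1,
$$n_I/\Lambda^2\lesssim n_{I-1}\big(q^{2(I-1)}+\sigma_{I-1}^2\big)\lesssim\mathcal R.\tag{12}$$
By (10), $D=|g_I-g^*|$ satisfies $\mathbb E(D+1)^4\lesssim1$. Every call in this stage has $w=w_0$, so Lemma 2 reads
$$|\hat G-G(g)|\le\beta+\xi,\qquad\beta=C\epsilon w_0\Lambda/m\lesssim1/\Lambda,\qquad\|\xi\|_4\lesssim\nu/\sqrt n .$$

The correct verdict at $g$ is $-$ if $G(g)<0$ and $+$ otherwise. The two endpoint verdicts are correct. If the final gap is not $g^*$, then one of the two tests that selected it was wrong, and the final gap is one of the two gaps deployed by that test. We charge to each test its own cycles and, in this situation, the final cycles too.

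Consider a test at a point $g$ other than the endpoints, conditionally on its past. Put $\gamma=|G(g)|$ and $J=|g-g^*|+1$. By Lemma 1(a), each charged cycle costs $O(mJ\gamma/\Lambda)$.

**Case 1, $\gamma\le2\beta$.** At most $N$ cycles are charged. They cost $O(JN\epsilon w_0)=O(mJ\mathcal R)$.

**Case 2, $\gamma>2\beta$.** Put $\tau=\nu\sqrt N/n$ and $y=\gamma/\tau$. A wrong verdict from the call of size $n$ requires $\xi>\gamma/2+\tau$. By Markov's inequality for $\xi^2$, its probability is at most a constant times
$$\frac{\nu^2/n}{(\gamma+\tau)^2}=\frac{\nu}{\gamma\sqrt N}\cdot\frac y{(1+y)^2}.$$
The value of $y$ doubles from call to call, so
$$\Pr\{\text{wrong verdict}\}\lesssim\frac\nu{\gamma\sqrt N}.\tag{13}$$

A call of size $2n$ takes at most $6n$ cycles. It begins within the horizon only if $n\le N$ and the call of size $n$ gave no verdict. The sizes $n$ with $\tau>\gamma/4$ sum to $O(\nu\sqrt N/\gamma)$. For any other size, giving no verdict requires $\xi\ge\gamma/4$, which has probability $O(\nu/(\gamma\sqrt n))$. Summing $n\cdot\nu/(\gamma\sqrt n)$ over the sizes $n\le N$ again gives $O(\nu\sqrt N/\gamma)$.

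Together with (13), this shows that the expected number of charged cycles is $O(n_I+\nu\sqrt N/\gamma)$. By $\gamma\le\kappa J/\Lambda$ and (12), they cost at most a constant times
$$mJ^2n_I/\Lambda^2+mJ\nu\sqrt N/\Lambda\lesssim mJ^2\mathcal R .$$

It remains to sum over the tests. No point is tested twice. By Lemma 1(b), (11) and (13), there is a constant $J_0\ge2$ such that every test at distance at least $J_0$ from $g^*$ is wrong with conditional probability at most $1/2$. A step away from $g^*$ at such a point is a wrong verdict. Given Stage 1, a point at distance $D+J_0+i$ is therefore tested with probability at most $2^{-i}$. Hence $\mathbb E\sum_{\text{tests}}J^2\lesssim\mathbb E(D+1)^3\lesssim1$, and Stage 2 also costs $O(m\mathcal R)$. □

### D. Proof of Lemma 3

*Proof.* Let $j_0=\lceil\sqrt{2\lambda}\,\Lambda\rceil$. Define the attack $S^0$ by $f_j=2\lambda\Lambda/(j_0(j_0-1))$ for $j<j_0$, with the remaining mass spread evenly over $j_0,\dots,\Lambda$. Then $\Lambda f_j=1+O(1/\Lambda)$ for all $j\le\Lambda$, and $G(j_0)=0$. So gaps $j_0-1$ and $j_0$ are both optimal. Put
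$$k=\Big\lceil\frac{2\kappa a\Lambda}{\kappa-1}\Big\rceil,\qquad\phi_j=\max\{0,\,1-|j-j_0|/k\}.$$
Then $\sum_j\phi_j=k$. Adding $za\phi$ changes each $f_j$ by at most $(1-1/\kappa)/(2\Lambda)$, and it changes $\mathbb E\ell=\Lambda/2+O(1)$ by at most $ak$. By taking $a_0$ small and $\Lambda_0$ large, we can make $k/\Lambda$ as small as needed. The attacks are then regular. On the support of $\phi$, $j/\Lambda$ is close to $\sqrt{2\lambda}\in(0,1)$. So (1) and $p_j\le1/j$ give (a).

For (b), $h_z(d)$ is affine in $z$, and hence
$$\Delta_1(d)+\Delta_{-1}(d)\ge h_1^*+h_{-1}^*-2h_0^* .$$
For an integer $1\le t\le k$, put $g_+=j_0+t-1$ and $g_-=j_0-t$. Under $S^0$ we have $|G(j)|\le\kappa|j-j_0|/\Lambda$. By (2), $h_0^*-h_0(g_\pm)\le C_1t(t-1)/\Lambda^2$ for a constant $C_1\ge1$. Moreover $\sum_{g_-<j\le g_+}\phi_j\ge t$, and we may assume $k\le g_-/4$. Thus
$$\frac1{g_+}\sum_{j\le g_+}\phi_j-\frac1{g_-}\sum_{j\le g_-}\phi_j\ge\frac t{g_+}-\frac{2tk}{g_+g_-}\ge\frac t{2\Lambda}.$$
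Using $h_1^*\ge h_1(g_+)$ and $h_{-1}^*\ge h_{-1}(g_-)$, we get
$$h_1^*+h_{-1}^*-2h_0^*\ge\frac{at}{2\Lambda}-\frac{2C_1t(t-1)}{\Lambda^2}.$$
Take $t=\lceil a\Lambda/(8C_1)\rceil$. Then $k\lesssim t\le k$, and the right side is at least $at/(4\Lambda)\gtrsim v$.

For (c), omit $z$ and put $H=\sqrt m+|y-mS_j|$. By (a), there is a constant $c_1>0$ with $2c_1\le S_j\le1-2c_1$. For $s\in[S_j,S_j+c_1/H]$,
$$|\partial_s\ln b(y;s)|=\frac{|y-ms|}{s(1-s)}\lesssim H+\frac mH\le2H .$$
So $b(y;s)\gtrsim b(y;S_j)$ on this interval. By (1) and $S_1=1$, we have $j-1\ge2c_1\Lambda/\kappa$. Hence the indices $i$ with $0\le j-i\le c_1\Lambda/(\kappa H)$ are all positive. There are at least $c_1\Lambda/(\kappa H)$ of them. Each has $S_i$ in the interval above and $p_i\ge p_j$. Therefore
$$P_z(y)\ge\sum_ip_i\,b(y;S_i)\gtrsim\frac\Lambda H\,p_j\,b(y;S_j).\qquad\square$$

### E. Proof of Theorem 2

*Proof.* We use two standard facts about a fixed defense run against two attacks. Let TV be the total variation distance between the two laws of its transcript, including its choice of $d_t$.

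First, if $\Delta(d)+\Delta'(d)\ge u$ for all $d$, then integration against the minimum of the two laws gives
$$\mathbb E\Delta(d_t)+\mathbb E'\Delta'(d_t)\ge u(1-\mathrm{TV}).\tag{14}$$
Second, suppose that the one-cycle observation laws satisfy $\sum_y(\sqrt{P(y)}-\sqrt{P'(y)})^2\le\zeta\le2$ for every layout. By induction, the Hellinger affinity after $t$ cycles is at least $(1-\zeta/2)^t$. So
$$\mathrm{TV}\le\sqrt{t\zeta}.\tag{15}$$

In parts (a) and (b) we use the attacks of Lemma 3. By (14), $R^*\gtrsim mNv$ whenever the transcripts for $z=\pm1$ have $\mathrm{TV}\le1/2$ for every defense.

**Part (a).** Use no errors or delays. For any layout,
$$\partial_zP_z(y)=a\sum_j\phi_jp_j\,b(y;S^z_j)\frac{y-mS_j^z}{S_j^z(1-S_j^z)}.$$
Apply Cauchy–Schwarz with weights $\phi_j$, and then Lemma 3(a) and (c):
$$\sum_y\frac{(\partial_zP_z(y))^2}{P_z(y)}\lesssim a^2k\sum_j\frac{\phi_jp_j}{\Lambda}\sum_yb(y;S_j^z)(y-mS_j^z)^2\big(\sqrt m+|y-mS_j^z|\big)\lesssim v^2m^{3/2}.$$
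Terms with $P_z(y)=0$ have zero derivative and are omitted. The last step uses that the second and third absolute central moments of a binomial are $O(m)$ and $O(m^{3/2})$.

Integrating $\partial_z\sqrt{P_z}$ over $[-1,1]$ shows that (15) applies with $\zeta\lesssim v^2m^{3/2}$. Choose $a$ so that $a(a+1/\Lambda)=c\,m^{-3/4}N^{-1/2}$, with $c$ small. Then $a\le a_0$ and $\mathrm{TV}\le1/2$, so $R^*\gtrsim m^{1/4}\sqrt N$.

Next take $a=a_0$ and delay every report fully. The first $\min\{N,\mathcal T+1\}$ layouts are chosen without data. For them, (14) holds with $\mathrm{TV}=0$, so $R^*\gtrsim m(\mathcal T+1)$.

**Part (b).** Replacing $\epsilon$ by $\lfloor\epsilon\rfloor$, we may assume that $\epsilon$ is an integer. Fix a layout. We will couple counts $Y_z\sim P_z$ so that $Y_1-Y_{-1}$ is nonnegative and small. If $\phi_jp_j=0$ for all $j$, the laws coincide and we take the counts equal. Otherwise $P_z(y)>0$ for all $0\le y\le m$.

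Let $F_z$ be the distribution function with density $P_z(y)$ on $(y-1,y]$. Let $U$ be uniform on $(0,1)$, and put $x_z=F_z^{-1}(U)$ and $Y_z=\lceil x_z\rceil$. The path $z\mapsto x_z$ is Lipschitz. By Fubini's theorem, almost surely $x_z$ is not an integer for almost all $z$. At such $z$ its velocity is $\dot x_z=-(\partial_zF_z)(x_z)/P_z(Y_z)$.

The derivatives in $s$ of $\Pr\{\mathrm{Bin}(m,s)\le y\}$ and $\Pr\{\mathrm{Bin}(m,s)\le y-1\}$ are $-(m-y)b(y;s)/(1-s)$ and $-y\,b(y;s)/s$. With Lemma 3(a), this gives
$$0\le\dot x_z\le Cam\sum_j\frac{\phi_jp_j\,b(Y_z;S_j^z)}{P_z(Y_z)}.\tag{16}$$

Define the errors as follows. Under attack $S^1$, report the true count. Under attack $S^{-1}$, draw $Y_1$ from the coupling given the true count $Y_{-1}$. Report $Y_1$ if $Y_1-Y_{-1}\le\epsilon$, and report $Y_{-1}$ otherwise. All errors are integers in $[0,\epsilon]$. Since $\epsilon$ is an integer, $x_1-x_{-1}\le\epsilon$ implies $Y_1-Y_{-1}\le\epsilon$. So $\mathrm{TV}\le1/2$ provided that, for every layout,
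$$\Pr\{x_1-x_{-1}>\epsilon\}\le\frac1{2N}.\tag{17}$$
We verify (17) for two choices of $a$. Both satisfy $a\le a_0$ for small $c$, because $\epsilon\le m$.

*First choice: $a=c\epsilon/m$.* The sum in (16) is at most 1, so $x_1-x_{-1}\le\epsilon$ almost surely. This yields
$$R^*\gtrsim mNa(a+1/\Lambda)\gtrsim N\epsilon(\epsilon/m+1/\Lambda).$$

*Second choice: $a(a+1/\Lambda)=c\epsilon/(m^{3/2}\sqrt L)$.* Split the sum in (16) according to whether $|Y_z-mS_j^z|\le\sqrt{mL}$. By Lemma 3(c), the terms that satisfy this contribute $O(vm^{3/2}\sqrt L)$ to the velocity. For small $c$, their integral over $z$ is at most $\epsilon/2$.

Since $Y_z\sim P_z$, Hoeffding's inequality bounds the expected contribution of the other terms by
$$Cam\sum_j\phi_jp_j\cdot2e^{-2L}\lesssim\frac{vm}{N^2}\lesssim\frac{c\,\epsilon}{N^2}.$$
Markov's inequality now gives (17) for small $c$. This yields $R^*\gtrsim mNv\gtrsim N\epsilon/\sqrt{mL}$.

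**Part (c).** If $N\ge m^2$, then $mL\lesssim m^{1/4}\sqrt N$. If $N$ is bounded, then $mL\lesssim m$. Part (a) covers both cases. So assume that $N$ is large and $N<m^2$, and put $N'=\lfloor N^{1/10}\rfloor\le m^{1/5}$. We show that the first $N'$ cycles cost $\Omega(m\ln N')$ without errors or delays.

*The attacks.* Let $\eta=\lambda/6$. For $|z|\le z_0$, define a probability density $\rho_z$ on $[0,1]$ that equals $1+z$ on $(1-2\eta,1-\eta]$, equals $1-z$ on $(1-3\eta,1-2\eta]$, and equals 1 elsewhere. Define $s_z(x)$ by $\int_{s_z(x)}^1\rho_z=x$ for $0\le x\le1$, and put $s_z(x)=0$ for $x>1$. Attack $z$ has $S_j=s_z((j-1)/\Lambda)$. For a small constant $z_0$, all these attacks are regular.

For $\lambda\Lambda\le g\le\Lambda$, a Riemann sum gives $G(g)=(g/\Lambda)^2/2+z\eta^2-\lambda+O(1/\Lambda)$. Therefore
$$g_z^*/\Lambda=\sqrt{2(\lambda-z\eta^2)}+O(1/\Lambda).$$
By Lemma 1, moving a gap to the nearest point of $[\lceil\lambda\Lambda\rceil,\Lambda]$ does not increase $\Delta_z$. Neither does replacing the empty layout by gap $\Lambda$. Lemma 1(b) and mixing then give, whenever $\delta\ge C/\Lambda$,
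$$\Delta_z(d)+\Delta_{z+\delta}(d)\gtrsim\delta^2\quad\text{for all }d.\tag{18}$$
Call a gap *short* if $g<3\eta\Lambda$. Since $\sqrt{2\lambda}>\lambda$, the same argument shows that short gaps have $\Delta_z(g)\gtrsim1$.

Generate each cycle by first drawing the size of the gap that contains the buffer, and include this size in the transcript. We may assume that the regret in the first $N'$ cycles is at most $m\ln N'$ for every $z$, since otherwise we are done. The expected number of short gaps drawn in these cycles is then $O(\ln N')$ for every $z$.

*Smoothing.* Let $K_z^g$ be the law of $Y$ under gap $g$. For $g\le\eta\Lambda$, and for the empty layout, this law does not depend on $z$, and we put $\tilde K_z^g=K_z^g$. Otherwise let $\tilde K^g_z$ be the mixture of $\mathrm{Bin}(m,s_z(U))$ over $U$ uniform on $[0,g/\Lambda]$.

Take $X=\lfloor\Lambda U\rfloor+1$, so that $s_z(U)\in[S_{X+1},S_X]$. By Cauchy–Schwarz, $\sum_y|\partial_sb(y;s)|\le\sqrt{m/(s(1-s))}$. Hence, for $g>\eta\Lambda$,
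$$\mathrm{TV}(K_z^g,\tilde K_z^g)\le\frac{\sqrt m}{2g}\int_0^1\frac{ds}{\sqrt{s(1-s)}}\lesssim\frac{\sqrt m}\Lambda\le m^{-1/4}.\tag{19}$$

With $x=g/\Lambda>\eta$, the variable $s_z(U)$ has density $\rho_z/x$ on $[s_z(x),1]$. If $x>1$, it also has an atom at 0 whose mass does not depend on $z$. If $g$ is not short, the endpoint $s_z(x)$ does not depend on $z$ either. The squared Hellinger distance between $\tilde K_z^g$ and $\tilde K^g_{z+\delta}$ is then $O(\delta^2)$. If $g$ is short, the density and the endpoint each move by $O(\delta)$, so the total variation distance is $O(\delta)$.

*Comparing transcripts.* Let $\ln^2N'\le t\le N'$ and $\delta=c_2/\sqrt t$, with a small constant $c_2\le z_0$. Consider four processes up to cycle $t$:

1. the true process for $z$;
2. the process with laws $\tilde K_z^g$;
3. the process with $\tilde K_z^g$ on short gaps and $\tilde K^g_{z+\delta}$ on the others;
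4. the true process for $z+\delta$.

By (19), the first two are within $O(tm^{-1/4})$ in total variation. By (15), the second and third are within $O(\delta\sqrt t)$. Couple the last two cycle by cycle until they first differ. The probability that they differ is $O(tm^{-1/4})$ plus $O(\delta)$ times the expected number of short gaps in the fourth process. Altogether,
$$\mathrm{TV}\lesssim m^{-1/20}+\delta\sqrt t+\delta\ln N'\lesssim m^{-1/20}+c_2 .$$

As $N$ is large, so is $m$. Thus $\mathrm{TV}\le1/2$ and $\delta\ge c_2m^{-1/10}\ge C/\Lambda$. By (14) and (18),
$$\mathbb E_z\Delta_z(d_t)+\mathbb E_{z+\delta}\Delta_{z+\delta}(d_t)\gtrsim1/t\qquad(-z_0\le z\le0).$$
Integration gives $\int_{-z_0}^{z_0}\mathbb E_z\Delta_z(d_t)\,dz\gtrsim1/t$. Summing over $t$ shows that some $z$ has regret $\Omega(m\ln N')=\Omega(mL)$. □

### F. Proof of Theorem 3

*Proof.* **Part (a).** If $m\le Q^{4/9}$, then $\Lambda\ge m^{3/4}$, and Corollary 1(a) gives
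$$R^*(m,\lceil Q/m\rceil)\asymp m\ln Q+m^{-1/4}\sqrt Q .$$
The minimum has the stated order and is attained at the stated $m$. If $m>Q^{4/9}$, Theorem 2(a) gives $R^*\gtrsim Q^{4/9}\gtrsim Q^{2/5}(\ln Q)^{1/5}$.

**Part (b), lower bound.** Use Lemma 3 with $a=cQ^{-1/3}$, so that $k/\Lambda\lesssim Q^{-1/3}$. The length $m_t$ is fixed before $X$ is drawn. Given the past, the Kullback–Leibler divergence between the full observations of cycle $t$ under $z=\pm1$ is therefore
$$m_t\sum_jp_j\,\mathrm{KL}\big(\mathrm{Ber}(S_j^1)\,\|\,\mathrm{Ber}(S_j^{-1})\big)\lesssim m_t\,a^2k/\Lambda\lesssim c^2m_t/Q .$$
The chain rule and Pinsker's inequality give $\mathrm{TV}\le1/2$ for small $c$. Applying (14) to the layout in force at each of the $Q$ requests gives regret $\Omega(Qa^2)=\Omega(Q^{1/3})$.

**Part (b), upper bound.** For $n\le\Lambda$ and $\lambda\Lambda\le g\le\Lambda$, estimate $G(g)$ as follows. Deploy gap $g$ for $n^2$ cycles of one request, and let $\bar Y$ be the average count. Then deploy it for $n$ cycles of $n^2$ requests, and let $\hat S$ be the smallest of these $n$ counts divided by $n^2$. Return $\hat G=(g/\Lambda)(\bar Y-\hat S)-\lambda$.

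By a union bound, (1) and Hoeffding's inequality, for $u\ge0$,
$$\Pr\{\hat S<S_g-u\}\le\frac ng\sum_{i\ge0}e^{-2n^2(u+i/(\kappa\Lambda))^2}\lesssim e^{-2n^2u^2}.$$
For $2/n\le u\le1$, a long cycle has $S_X\le S_g+u/2$ with probability at least $u/(2\kappa)$. Its fault fraction is then at most $S_g+u$ with probability at least $1-e^{-2}$. So $\Pr\{\hat S>S_g+u\}\le e^{-cnu}$. The variance of $\bar Y$ is at most $n^{-2}$. Hence $\mathbb E(\hat G-G(g))^2\lesssim n^{-2}$, using at most $2n^3$ requests.

Run the update of Stage 1 with this estimator and $n_i=\lceil q^{-i/2}\rceil$ until the requests are exhausted. Every completed iteration has $n_i\le Q^{1/3}\le\Lambda$. By (9), $\mathbb E(x_i-x^*)^2\lesssim n_i^{-2}$ for every iteration that begins, and each such iteration has $n_i\lesssim Q^{1/3}\le\Lambda$. By Lemma 1(a), iteration $i$ costs $O(n_i^3\cdot n_i^{-2})=O(n_i)$. The $n_i$ grow geometrically, so the total is $O(Q^{1/3})$. □
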